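\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\aut}{\mathcal{B}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cmd}[1]{\mathsf{#1}}
\newcommand{\inc}[1]{\cmd{inc}(#1)}

\begin{document}
\title{Proportionally Robust LTL Synthesis Is Undecidable, Polynomially Robust Synthesis Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proportionally and Polynomially Robust Synthesis}
\institute{}
\maketitle

\begin{abstract}
A reactive system is commonly called robust if it violates its guarantee at most in proportion to the violations of its environment assumption. Robust LTL approximates this requirement with five truth values. We study the requirement itself. For a specification $\Box\varphi\Rightarrow\Box\psi$ with LTL formulas $\varphi$ and $\psi$, a strategy (deterministic, with unrestricted memory) has \emph{gain} $\gamma$ if $n$ violations of $\varphi$ lead to at most $\gamma(n)$ violations of $\psi$.

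We show that the existence of a strategy with linear gain is undecidable, and even $\Sigma^1_1$-hard, for a fixed specification and finite arenas with full observation. Moreover, for every $d$, no algorithm separates the games that admit gain $n$ from those that do not admit gain $O(n^d)$. In contrast, the existence of a strategy with \emph{some} finite gain is 2EXPTIME-complete, even under partial observation, and if there is such a strategy, then one with polynomial gain can be constructed. The two results match. For a fixed specification and at most $m$ vertices per observation, our polynomial has degree $O(m)$. For a suitable fixed specification, there are such games in which gain $n$ is achievable, but every computable strategy needs degree $\Omega(m)$.
\end{abstract}

\section{Introduction}

Specifications of reactive systems usually have the form of an implication between an environment assumption and a system guarantee. Read classically, such an implication releases the system from all its duties as soon as the environment makes a single mistake. Robust synthesis aims at systems that degrade gracefully instead. Its guiding principle, borrowed from control theory, is \emph{proportionality}: the violation of the guarantee should be at most proportional to the violation of the assumption~\cite{BCGHHJKK14,TCRM14,TN16}.

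Nayak, Neider, and Zimmermann~\cite{NNZ22} take this principle as their notion of robustness. They add that a system should adapt at runtime to the environment it actually faces, and they show that adaptive strategies for robust LTL (rLTL)~\cite{TN16} are no harder to compute than winning strategies for LTL. However, rLTL measures violations on a scale with five values. The robust version of $\Box\varphi$ has the same value whether $\varphi$ fails once or a million times. Hence, a strategy that is perfect for rLTL may answer one violation of the assumption with arbitrarily many violations of the guarantee.

This raises the question of whether proportionality itself can be obtained by construction. To make it precise, consider the specification $\Box\varphi\Rightarrow\Box\psi$, where $\varphi$ and $\psi$ are LTL formulas, and count the positions of a play at which they fail. A strategy has \emph{gain} $\gamma$ if $n$ failures of $\varphi$ come with at most $\gamma(n)$ failures of $\psi$, where $\gamma(0)=0$. One strategy has to work for all $n$, so it must adapt to a degree of violation that it is never told. We call it \emph{proportional} if $\gamma$ is linear. Strategies are deterministic and may use unbounded memory.

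We determine how much of this goal can be reached algorithmically.

\begin{enumerate}
\item \emph{Proportional synthesis is undecidable.} The existence of a proportional strategy is $\Sigma^1_1$-hard, already for one fixed specification and turn-based games with full observation. The same holds for gain $O(n^d)$, for each $d\ge1$, and the best exponent cannot be approximated within any constant factor.

\item \emph{Polynomial synthesis is decidable.} If a game admits any finite gain, then it admits a polynomial one. Deciding whether this is the case is 2EXPTIME-complete, just like classical LTL synthesis. This remains true under partial observation, where the system may never learn how often either formula has been violated.

\item \emph{The degree of the polynomial is optimal.} For a fixed specification and arenas with at most $m$ vertices per observation, our algorithm achieves degree $O(m)$. For a suitable fixed specification, some of these games have a strategy with gain $n$, but all their computable strategies need degree $\Omega(m)$.
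\end{enumerate}

After fixing our notation in Section~\ref{sec:prelim}, we prove the first result in Section~\ref{sec:prop}. The difficulty is that a gain function only allows for very imprecise comparisons of numbers. We overcome it by encoding counters as heights of towers of exponentials, on which polynomial errors never accumulate. In Section~\ref{sec:finite}, we prove the second result by a reduction to an $\omega$-regular game in which the players argue about the relative order of unnamed bounds. The third result follows by combining the two constructions. The lemmas are proved in the appendix.

\paragraph*{Related Work.}
The closest earlier work is that of Bloem et al.~\cite{BCGHHJKK14}. For safety specifications whose violations are counted by deterministic automata, they synthesize systems with a bounded ratio between system errors and environment errors, and they optimize this ratio. Gain conditions for systems over finite alphabets have also been studied by Tarraf et al.~\cite{TMD08} and Tabuada et al.~\cite{TCRM14}. In these models, the cost of a step is determined by the past. The failure of an LTL formula may depend on the future, and our results show that this changes the problem fundamentally. Recent work on adaptive strategies for GR(1) games~\cite{KMS26} reacts to \emph{which} assumptions are violated rather than to how often they are.

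Undecidability is known for several quantitative formalisms, such as averaging LTL~\cite{BMM14}, mean-payoff games with partial observation~\cite{DDGRT10}, and Boolean combinations of mean-payoff objectives~\cite{Vel15}. These results concern inequalities with prescribed coefficients. In our setting, the system chooses the constant of proportionality, and the reduction even has to withstand polynomial deviations. Letting one player simulate a counter machine while the other one may challenge the simulation is a standard technique (see, e.g.,~\cite{EFK21}).

Our algorithm builds on ideas from the theory of regular cost functions. Replacing ``boundedly often'' by ``finitely often'' and then appealing to finite-memory determinacy is a method of Colcombet and L\"oding~\cite{CL10} and Boja\'nczyk~\cite{Boj15}. Colcombet and G\"oller~\cite{CG16} treat several bounds of different magnitudes by giving priority to the smaller ones. In their games, the bounds are announced during the play, so strategies may depend on them. Fijalkow et al.~\cite{FMMV20} study assume-guarantee synthesis for Prompt-LTL, where the quantities of interest are waiting times. Our conditions on ascending and descending chains come from the analysis of constraint sequences over $(\N,<)$, which Exibard et al.~\cite{EFK21} use to solve register games. We need to interleave these conditions with the boundedness conditions, which calls for a different way of turning an abstract play into a concrete one.

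\section{Preliminaries}\label{sec:prelim}

We assume familiarity with LTL, B\"uchi automata, and $\omega$-regular games~\cite{GTW02}. The size $|\varphi|$ of a formula is its number of subformulas, and logarithms are binary.

\paragraph{Arenas and Strategies.}
An \emph{arena} $\arena=(V,v_I,\Act,E,\obs,\lambda)$ has a finite set $V$ of vertices, an initial vertex $v_I$, a finite set $\Act$ of actions, edges $E\subseteq V\times\Act\times V$, an observation function $\obs\colon V\to\Obs$, and a labelling $\lambda$ of the vertices by sets of atomic propositions. Every vertex has a successor under every action. In each round, Player~0 (the system, he) picks an action and Player~1 (the environment, she) picks a matching edge. This yields a \emph{play} $v_0\alpha_0v_1\alpha_1\cdots$ with $v_0=v_I$. Its \emph{trace} is the word $(\alpha_0,\obs(v_1))(\alpha_1,\obs(v_2))\cdots$ over $\Sigma=\Act\times\Obs$.

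A \emph{strategy} is a function $\sigma\colon\Sigma^*\to\Act$. A word over $\Sigma$ is consistent with $\sigma$ if each of its actions is the value of $\sigma$ on the preceding letters. A play is consistent with $\sigma$ if its trace is.

The \emph{ambiguity} of an arena is the largest number of vertices that share an observation. Ambiguity one means \emph{full observation}. The usual turn-based arenas are those with full observation in which, at every vertex, the action either determines the successor or is irrelevant.

\paragraph{Gains.}
A \emph{game} $(\arena,\varphi,\psi)$ consists of an arena and a \emph{specification}, i.e., two LTL formulas that represent $\Box\varphi\Rightarrow\Box\psi$. For a play $\rho=v_0\alpha_0v_1\alpha_1\cdots$, we count the violations of the assumption and of the guarantee:
\begin{align*}
a(\rho)&=|\{i\in\N\mid \lambda(v_i)\lambda(v_{i+1})\cdots\not\models\varphi\}|,\\
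g(\rho)&=|\{i\in\N\mid \lambda(v_i)\lambda(v_{i+1})\cdots\not\models\psi\}|.
\end{align*}

\begin{definition}[Gain]
A \emph{gain function} is a non-decreasing $\gamma\colon\N\to\N$ with $\gamma(0)=0$. A strategy \emph{has gain} $\gamma$ if $g(\rho)\le\gamma(a(\rho))$ for every consistent play $\rho$ with $a(\rho)<\infty$. It has \emph{finite gain} if this holds for some gain function, and it is \emph{proportional} if this holds for a gain function in $O(n)$.
\end{definition}

The \emph{exponent} of a game is the infimum of the reals $d\ge1$ for which some strategy has gain $O(n^d)$.

If $\varphi$ and $\psi$ are read as two-valued formulas, then rLTL assigns to ``always $\varphi$'' its best value $1111$ if $a(\rho)=0$ and its second-best value $0111$ if $0<a(\rho)<\infty$. Thus, gains refine the value $0111$ into infinitely many degrees.

\section{Proportional Strategies}\label{sec:prop}

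In this section, we show that the following problem has no algorithmic solution.

\begin{problem}\label{prob:prop}
Given a game, determine whether Player~0 has a proportional strategy.
\end{problem}

We first introduce a small programming language for describing games. We then use it for an example, and finally for the reduction.

\subsection{Definitions}

A \emph{program} is a finite flowchart without dead ends that operates on registers over $\N$. Its instructions are $r:=0$, $\inc{r}$, $\cmd{check}(r,s)$ for distinct registers $r$ and $s$, $\cmd{accept}$, and nondeterministic jumps. An \emph{execution on input $N\ge1$} is an infinite path through the flowchart, where a designated input register starts at $N$ and all others start at $0$. It is \emph{$\gamma$-valid} if it runs $\cmd{accept}$ infinitely often and $r\le\gamma(s)$ holds whenever it runs $\cmd{check}(r,s)$.

A program describes a game in which Player~1 chooses the input, Player~0 resolves the jumps, and Player~1 may stop at any check. If she stops at $\cmd{check}(r,s)$, then the assumption has been violated $s$ times and the guarantee $r$ times. Under partial observation, this can be expressed with the fixed specification
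\[
\varphi^*=\neg p,\qquad \psi^*=\Box\Diamond f\wedge\neg(q\wedge\Diamond e).
\]

\begin{lemma}\label{lem:program}
Let $P$ be a non-empty set of pairs of distinct registers. From a program that only checks pairs in $P$, one can construct
\begin{itemize}
\item a turn-based game whose specification depends only on $P$ and has size $O(|P|)$, and
\item a game with specification $(\varphi^*,\psi^*)$ and ambiguity at most $4|P|+1$,
\end{itemize}
such that the following holds in both games for every gain function $\gamma$. There is a strategy with gain $\gamma$ if and only if there is a $\gamma$-valid execution on every input. Moreover, such executions are computable relative to any strategy with gain $\gamma$.
\end{lemma}

We write $\cmd{repeat}\{\cdots\}$ for a loop that is run at least once and that Player~0 may leave after any iteration. We use the following macros, where $D\ge1$ and $j_1,\dots,j_D$ are auxiliary registers:
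\begin{align*}
\cmd{match}(r,s)&\colon\quad \cmd{check}(r,s);\ \cmd{check}(s,r)\\
\cmd{copy}(r,s)&\colon\quad r:=0;\ \cmd{repeat}\{\inc r\};\ \cmd{match}(r,s)\\
\cmd{power}_D(z,x)&\colon\quad z:=0;\ \cmd{loop}_D.
\end{align*}
Here, $\cmd{loop}_0$ is $\inc z$, and $\cmd{loop}_t$ for $t\ge1$ is
\[
j_t:=0;\ \cmd{repeat}\{\inc{j_t};\ \cmd{loop}_{t-1}\};\ \cmd{match}(j_t,x).
\]
Player~0 is \emph{honest} if he leaves each loop exactly when the two registers of the subsequent $\cmd{match}$ are equal. Then $\cmd{copy}(r,s)$ sets $r$ to $s$, and $\cmd{power}_D(z,x)$ sets $z$ to $x^D$.

\subsection{Motivating Example}

Consider the turn-based game for the program with input register $x$ that runs
\[
\cmd{power}_2(z,x);\ \cmd{check}(z,x)
\]
and then accepts forever. Let $N$ be the input.

The \emph{lazy} strategy leaves every loop after one iteration. On each of its plays, $a$ and $g$ are both zero or both positive and finite. Hence, it always achieves the best rLTL value for the implication. Yet it has no finite gain, because stopping at $\cmd{check}(x,j_1)$ yields $a=1$ and $g=N$.

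Next, suppose that Player~0 is told a bound $n$ on $a$ in advance. He can be lazy if $N\le n$ and honest otherwise. Then every play with $a\le n$ satisfies $g\le n$.

Without this information, he cannot be proportional. Under gain $Kn^d$, every loop needs at least $(N/K)^{1/d}$ iterations, and the last check requires $(N/K)^{2/d}\le KN^d$. As $N$ is arbitrary, we obtain $d\ge\sqrt2$. Conversely, running each loop $\lceil N^{1/\sqrt2}\rceil$ times gives gain $\lfloor 4n^{\sqrt2}\rfloor$. So, the exponent of this game is $\sqrt2$, and its excess over $1$ is entirely due to the need to adapt at runtime.

\subsection{Existence of Proportional Strategies}

We reduce from the recurrence problem for nondeterministic two-counter machines. Such a machine has counters $c_1,c_2$, initially zero, and instructions for increments, decrements, zero tests, and nondeterministic jumps. We may assume that it only decrements positive counters and that it enters an idle loop instead of halting. A computation is \emph{recurring} if it visits a designated location infinitely often. Deciding whether a recurring computation exists is $\Sigma^1_1$-hard~\cite{AH94}.

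Fix an integer $d\ge1$ and let $D=2(d+1)$. Under gain $O(n^d)$, Player~0 can distort a value polynomially whenever he copies it. However, $\cmd{power}_D$ still forces him to at least square a large value. Iterating this gives the macro
\begin{align*}
\cmd{raise}(r)\colon\quad &\cmd{copy}(x,r);\ i:=0;\\
&\cmd{repeat}\{\inc i;\ \cmd{power}_D(z,x);\ \cmd{power}_D(x,z)\};\\
&\cmd{match}(i,r);\ \cmd{copy}(r,x),
\end{align*}
which makes a large value grow doubly exponentially, no matter how Player~0 uses his slack. The next lemma states that the number of applications of $\cmd{raise}$ can be recovered from the result, however long the execution is.

\begin{lemma}\label{lem:bands}
For every gain function $\gamma\in O(n^d)$, there are a number $N\geq 1$ and intervals $I_0,I_1,\dots$ such that the following holds in all $\gamma$-valid executions.
\begin{enumerate}
\item The number $N$ lies in $I_0$, and so does the result of copying $N$.
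\item Applying $\cmd{raise}$ to a value in $I_h$, or to the result of copying such a value, yields a value in $I_{h+1}$.
\item If $r\in I_h$, $s\in I_{h'}$, and $r\le\gamma(s)$, then $h\le h'$.
\end{enumerate}
\end{lemma}

Given a machine $\mach$, we build a program with input register $r_0$. It starts with $\cmd{copy}(r_1,r_0)$ and $\cmd{copy}(r_2,r_0)$ and then follows the control flow of $\mach$. Let $h_j$ be the number of times that $r_j$ has been raised. The counter $c_j$ is represented by $h_j-h_0$, and the instructions are translated as follows.
\begin{itemize}
\item An increment of $c_j$ becomes $\cmd{raise}(r_j)$.
\item A decrement of $c_j$ becomes $\cmd{raise}(r_0);\ \cmd{raise}(r_{3-j})$.
\item At a test of $c_j$, Player~0 chooses the outcome. The branch for $c_j=0$ starts with $\cmd{check}(r_j,r_0)$. The branch for $c_j>0$ starts with $\cmd{copy}(r_3,r_0)$; $\cmd{raise}(r_3)$; $\cmd{check}(r_3,r_j)$.
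\item Jumps are kept, and $\cmd{accept}$ is run at the designated location.
\end{itemize}

If $\mach$ has a recurring computation, then Player~0 can follow it honestly. On input $N$, this maintains $r_j=F^{h_j}(N)$ for $j\le2$, where $F(r)=r^{D^{2r}}$. As $F(r)\ge r$, every $\cmd{check}(r,s)$ is run with $r\le s$. So, the execution is valid for the identity function.

Conversely, let $\gamma\in O(n^d)$ and consider a $\gamma$-valid execution on the input $N$ from Lemma~\ref{lem:bands}. By the first two items, $r_j\in I_{h_j}$ holds between simulated instructions for $j\le2$. By the third item, the branch for $c_j=0$ is only taken if $h_j\le h_0$, and the branch for $c_j>0$ is only taken if $h_0+1\le h_j$. By induction, the execution follows a computation of $\mach$, and this computation is recurring.

Finally, all checked pairs belong to a set of size $4D+O(1)$ that does not depend on $\mach$. Thus, Lemma~\ref{lem:program} yields our first main result.

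\begin{theorem}\label{thm:hard}
Given an integer $d\ge1$ and a nondeterministic two-counter machine $\mach$, one can construct a game with the following properties.
\begin{enumerate}
\item If $\mach$ has a recurring computation, then some strategy has gain $n\mapsto n$.
\item If a strategy $\sigma$ has gain $O(n^d)$, then $\mach$ has a recurring computation that is computable relative to $\sigma$.
\end{enumerate}
The game can be chosen turn-based, with a specification of size $O(d)$ that depends only on $d$. Alternatively, it can be chosen with specification $(\varphi^*,\psi^*)$ and ambiguity $O(d)$.
\end{theorem}

\begin{corollary}\label{cor:hard}
The following holds already for turn-based games.
\begin{enumerate}
\item For every real $d\ge1$, there is a specification for which the existence of a strategy with gain $O(n^d)$ is $\Sigma^1_1$-hard. In particular, Problem~\ref{prob:prop} is undecidable.
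\item No algorithm approximates the exponent within a constant factor.
\item For every $d\geq 1$, some game has a strategy with gain $n\mapsto n$, but no computable strategy with gain $O(n^d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, apply Theorem~\ref{thm:hard} with $\lceil d\rceil$. For the second, note that the exponent of the constructed game is $1$ if $\mach$ has a recurring computation and at least $d$ otherwise. For the third, take Kleene's decidable infinite binary tree without a computable infinite branch (see~\cite{Odi89}). Let $\mach$ guess a branch bit by bit and visit its designated location each time it has verified that the current prefix is in the tree. Then $\mach$ has recurring computations, but no computable one.\qed
\end{proof}

\section{Finite-Gain Strategies}\label{sec:finite}

The games of the previous section depend on the degree $d$ that they are meant to rule out. We now show that this is unavoidable, as the problem becomes decidable once the degree is left open. We also allow for an LTL formula $\chi$ that has to hold on all plays. Since rLTL translates into LTL~\cite{TN16}, it can be used to demand a given rLTL value on top of a finite gain.

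\begin{problem}\label{prob:finite}
Given a game and an LTL formula $\chi$, determine whether there is a finite-gain strategy all of whose plays satisfy $\chi$, and construct one if so.
\end{problem}

Fix a game $(\arena,\varphi,\psi)$ of ambiguity $m$ and a formula $\chi$. Our solution has three steps.
\begin{enumerate}
\item We show that, among the unboundedly many hidden histories that explain a trace, it suffices to track a bounded number.
\item We define a finite game in which the violation counts of these histories are replaced by their positions relative to a list of markers.
\item We show that Player~0 wins this game if and only if the answer to Problem~\ref{prob:finite} is positive.
\end{enumerate}

\subsection{Tracking Hidden Histories}\label{sec:tokens}

The tableau construction~\cite{VW94} yields a B\"uchi automaton with $2^{O(|\varphi|+|\psi|)}$ states that accepts every word and whose accepting runs label each position with the correct truth values of $\varphi$ and $\psi$. Taking the product with $\arena$, we obtain a B\"uchi automaton $\aut$ over $\Sigma$ with a single initial state. Each of its transitions has an \emph{$a$-weight} and a \emph{$g$-weight} in $\{0,1\}$, which record whether $\varphi$ and $\psi$ are labelled false. The pairs of total weights of the accepting runs on a word $w$ are exactly the pairs $(a(\rho),g(\rho))$ of the plays $\rho$ with trace $w$. On any given finite word, $\aut$ reaches at most
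\[
k=m\cdot2^{O(|\varphi|+|\psi|)}
\]
states. We write $a(\pi)$ and $g(\pi)$ for the total weights of a run $\pi$.

Runs to the same state may have many incomparable pairs of weights. Nevertheless, two runs per state are enough if we accept a polynomial loss. Let $\Gamma\colon\N\to\N$ be strictly increasing, and let $\lv(y)$ be the least $\ell$ with $y\le\Gamma(\ell)$. The \emph{excess} of a finite run $\pi$ is $\lv(g(\pi))-a(\pi)$. It is positive exactly if $g(\pi)>\Gamma(a(\pi))$.

The \emph{selection rule} maintains two runs to each state that is reachable on the word read so far. Initially, both are the empty run. When a letter is read, the rule considers, for each state $q$, all extensions of the currently selected runs by one transition that end in $q$. Among them, it selects
\begin{itemize}
\item a \emph{cheap} run, with minimal $a$-weight and, subject to this, maximal $g$-weight, and
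\item a \emph{critical} run, with maximal excess.
\end{itemize}

\begin{lemma}\label{lem:tokens}
Let $\pi$ be a run on a finite word that ends in $q$, and let $n=a(\pi)$. If the critical run to $q$ on this word has excess at most $0$, then $g(\pi)\le(n+1)\Gamma(n)+n$.
\end{lemma}

\subsection{Definitions}

We now define the \emph{marker game}, a finite game with full observation. A position consists of
\begin{itemize}
\item a list of at most $2k$ \emph{tokens}, each carrying a state of $\aut$,
\item a list of at most $10k$ \emph{markers}, ordered from bottom to top, and
\item two sets $X_t$ and $Y_t$ of tokens for each marker $t$.
\end{itemize}
Each marker occupies one of $10k$ slots and keeps it until it is deleted. Initially, there is one token, which carries the initial state, and one marker, both of whose sets contain this token.

Intuitively, a token is a run of $\aut$, and a marker stands for an unnamed number $n$. Player~1 claims that the tokens in $X_t$ have $a$-weight at most $n$, while Player~0 claims that the tokens in $Y_t$ have $g$-weight at most $\gamma(n)$. A round has two phases.

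\begin{description}
\item[Update.] Player~1 deletes some markers, and then inserts new ones anywhere in the list, one at a time. A new marker inherits its set $X$ from its lower neighbor (it is empty if there is none) and its set $Y$ from its upper neighbor (it contains all tokens if there is none).

\item[Advance.] Player~0 picks an action and Player~1 picks an observation, which together form a letter. Player~1 then picks a new list of tokens. For each new token, she names a \emph{parent} in the old list and a transition on this letter from the parent's state to the token's state. For each marker $t$, she picks the new $X_t$ among the children of the old $X_t$. Finally, for each $t$, Player~0 picks the new $Y_t$ among the children of the old $Y_t$.
\end{description}

Consider an infinite play, and let $w\in\Sigma^\omega$ be its sequence of letters. A \emph{branch} is a sequence of tokens, each a child of the previous one. Its weights are those of the named transitions. The branch from the initial token to a token $\theta$ is a run of $\aut$, and we write $a(\theta)$ and $g(\theta)$ for its weights.

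A marker is \emph{permanent} if it is never deleted. An \emph{ascending chain} is an infinite sequence $t_0,t_1,\dots$ of markers such that each $t_{i+1}$ is inserted above $t_i$ while $t_i$ is in the list. \emph{Descending chains} are defined dually. For a permanent marker $t$, we say that
\begin{itemize}
\item Player~1 has a \emph{fault} at $t$ if some branch inside $X_t$ has infinite $a$-weight, or all members of some ascending or descending chain are inserted below $t$, and
\item Player~0 has a \emph{fault} at $t$ if some branch inside $Y_t$ has infinite $g$-weight.
\end{itemize}
The play has an \emph{exposure} if, at the end of some round, there are a marker $t$ and a token in $X_t\setminus Y_t$ from whose state $\aut$ has an accepting run of $a$-weight $0$ on the rest of $w$. Lastly, let $W$ be the set of words $w$ such that all plays of $\arena$ with trace $w$ satisfy $\chi\wedge(\Box\varphi\Rightarrow\Box\psi)$.

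\begin{definition}[Winning Condition]
If there is a fault at some permanent marker, then Player~0 wins if and only if Player~1 has a fault at the lowest such marker. Otherwise, Player~0 wins if and only if there is a descending chain, or $w\in W$ and there is no exposure.
\end{definition}

The order of the faults reflects how the unnamed numbers depend on each other. The number of a marker may depend on all bounds at lower markers, and Player~0's bound at a marker may depend on the number of that marker.

\subsection{Computing Finite-Gain Strategies}

The winning condition does not mention any numbers and is $\omega$-regular.

\begin{lemma}\label{lem:regular}
One of the players has a finite-memory winning strategy in the marker game. The winner and such a strategy can be computed in time exponential in the size of $\arena$ and doubly exponential in $|\varphi|+|\psi|+|\chi|$.
\end{lemma}

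If Player~0 wins, then he can run the marker game in the background. He moves the tokens by the selection rule and keeps markers next to their current weights. A pumping argument shows that his claims are true for a polynomial bound.

\begin{lemma}\label{lem:sound}
From a finite-memory winning strategy for Player~0 in the marker game, one can construct a computable strategy with gain $O(n^{12k+2})$ all of whose plays satisfy $\chi$. Besides a finite memory, it stores $O(k)$ integers, which are at most $T+1$ after $T$ rounds.
\end{lemma}

The converse is the hardest step. Given a gain function, we have to assign a number to each marker at the moment it is inserted. This number must leave room for all markers that may later be inserted below it, and how many of them there are depends on the numbers they receive. We resolve this circularity by a least fixed point, and we use K\"onig's lemma to show that it assigns a number to every marker.

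\begin{lemma}\label{lem:complete}
If Player~1 wins the marker game, then there is no finite-gain strategy all of whose plays satisfy $\chi$.
\end{lemma}

For a lower bound, recall that solving LTL games is 2EXPTIME-hard~\cite{PR89,Ros92}. Given such a game with winning condition $\vartheta$, we may assume that a proposition $\mathit{init}$ holds exactly at the first position of every play. For $\varphi=\mathit{true}$ and $\psi=(\mathit{init}\Rightarrow\vartheta)$, the finite-gain strategies are exactly the winning ones, because $\gamma(0)=0$. Together with the three lemmas, this proves our second main result.

\begin{theorem}\label{thm:finite}
Deciding Problem~\ref{prob:finite} is 2EXPTIME-complete, both under full and under partial observation. If the answer is positive and the arena has ambiguity $m$, then one can construct in doubly-exponential time a computable strategy that ensures $\chi$ and has gain $O(n^d)$, where $d=m\cdot2^{O(|\varphi|+|\psi|)}$.
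\end{theorem}

One might hope for a much smaller degree on games that have a proportional strategy. Applying the second variant of Theorem~\ref{thm:hard} to the machine for Kleene's tree shows that only a constant factor can be saved.

\begin{corollary}
There are constants $0<\varepsilon<\kappa$ such that the following holds for all sufficiently large $m$. Among the games with specification $(\varphi^*,\psi^*)$ and ambiguity at most $m$ that have a strategy with gain $n\mapsto n$,
\begin{itemize}
\item every game has a computable strategy with gain $O(n^{\kappa m})$, and
\item some game has no computable strategy with gain $O(n^{\varepsilon m})$.
\end{itemize}
\end{corollary}

\section{Conclusion}

We asked whether proportionality, the principle behind robust synthesis, can be guaranteed by construction when violations of LTL formulas are counted. It cannot: the problem is not even arithmetical, and a game may have proportional strategies none of which is computable. What can be guaranteed, whenever any bound is achievable, is polynomial degradation. It can be synthesized in doubly-exponential time, also under partial observation, with a degree whose dependence on the ambiguity is optimal up to a constant factor.

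The dependence of the degree on the specification remains open. Under full observation, our lower bound is linear in the size of the formulas, whereas our upper bound is exponential. It would also be interesting to identify the specifications for which proportional synthesis is decidable.

\appendix

\section{Proof of Lemma~\ref{lem:program}}

\paragraph{Full Observation.}
The arena starts with a fresh initial vertex, followed by vertices that reset all registers. Next comes an \emph{input loop}, in which Player~1 increments the input register at least once and as often as she likes. It is followed by the flowchart, with one vertex per instruction. Jumps belong to Player~0. At $\cmd{check}(r,s)$, Player~1 either continues or moves to a sink for the pair $(r,s)$.

We label increments of $r$ by $\mathit{inc}_r$, resets of $r$ by $\mathit{res}_r$, and the sink for $(r,s)$ by $e_{r,s}$. The proposition $f$ holds in the sinks, in the input loop, and at $\cmd{accept}$. Let $\mathit{cnt}_r=\mathit{inc}_r\wedge\Box\neg\mathit{res}_r$ and
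\[
\varphi=\neg\!\!\bigvee_{(r,s)\in P}\!\!(\mathit{cnt}_s\wedge\Diamond e_{r,s}),\qquad
\psi=\Box\Diamond f\wedge\neg\!\!\bigvee_{(r,s)\in P}\!\!(\mathit{cnt}_r\wedge\Diamond e_{r,s}).
\]
On a play that reaches a sink, the number of positions satisfying $\mathit{cnt}_r$ is the final value of $r$. So, a play that reaches the sink for $(r,s)$ has $a=s$ and $g=r$. A play that avoids the sinks has $a=0$. It has $g=0$ if $f$ holds infinitely often, and $g=\infty$ otherwise.

A strategy determines one execution for every input, namely the play in which Player~1 chooses this input and never stops. This execution is computable relative to the strategy, and every choice of one execution per input arises from some strategy. By the previous paragraph, the strategy has gain $\gamma$ if and only if all these executions are $\gamma$-valid.

\paragraph{Partial Observation.}
We use the vertices of the arena above as observations and add a hidden component from $(P\times\{0,1\}^2)\cup\{\bot\}$. In her first move, Player~1 picks a pair $(r,s)$, with one bit for $r$ and one for $s$, both $0$. When a reset of $r$ or $s$ is entered and the corresponding bit is $0$, she may set it to $1$. If it is already $1$, the hidden component becomes $\bot$ forever.

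The proposition $p$ holds at increments of $s$ while the bit for $s$ is $1$, and $q$ holds at increments of $r$ while the bit for $r$ is $1$. The proposition $e$ holds in the sink for $(r,s)$ if the hidden component is $((r,s),1,1)$. The proposition $f$ is placed as before.

Consider a trace that reaches the sink for $(r,s)$. A play with this trace sees $e$ exactly if Player~1 has picked $(r,s)$ and has set each bit at the last reset of its register. This play exists, and it has $a=s$ and $g=r$. All other plays with this trace have $g=0$. Now consider a trace that avoids the sinks. If $f$ holds infinitely often, then all plays with this trace have $g=0$. Otherwise, the play in which no bit is ever set has $a=0$ and $g=\infty$. Hence, the same strategies have gain $\gamma$ as in the first game.\qed

\section{Proof of Lemma~\ref{lem:bands}}

Choose $K\ge2$ such that $\gamma(n)\le Kn^d$ for all $n$, and let $c=d+1$, so that $D=2c$. In a valid execution, every macro terminates, since macros do not contain $\cmd{accept}$.

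\paragraph{The Effect of the Macros.}
Suppose that $\cmd{match}(r,s)$ is run with $s\ge K^c$. From $K^{d+1}\le s\le Kr^d$ we get $r\ge K$, and therefore $s\le r^c$. Also, $r\le Ks^d\le s^c$. Thus,
\begin{equation}\label{eq:match}
s^{1/c}\le r\le s^c .
\end{equation}
Consequently, if $\cmd{power}_D(z,x)$ is run with $x\ge K^c$, then each of its loops makes between $x^{1/c}$ and $x^c$ iterations, and it ends with $x^2\le z\le x^{2c^2}$.

Now let $\cmd{raise}$ be applied to a value $r\ge K^{c^2}$, let $i$ be the number of iterations of its main loop, and let $r'$ be the result. The first copy yields $x\ge r^{1/c}\ge K^c$, so the bounds above apply throughout. We obtain $r^{1/c}\le i\le r^c$ and
\[
4^i\le 4^i\,c^{-2}\log r\le\log r'\le(2c^2)^{2i}\,c^2\log r .
\]
Let $C=c+1$ and $\mathrm{E}(y)=2^{2^y}$. Taking logarithms once more, we find an $R\ge K^{c^2}$ such that $r\ge R$ implies
\begin{equation}\label{eq:raise}
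\mathrm{E}(r^{1/C})\le r'\le \mathrm{E}(r^C).
\end{equation}

\paragraph{The Intervals.}
Let $A=2C^2$. Choose an integer $L_0\ge R$ so large that $U_0=L_0^{A^2C^2}$ is at most $\mathrm{E}(L_0)$, and that all $y\ge L_0$ satisfy $y^2\ge y+\log A$ and $\sqrt y\le y-\log A$. As $\mathrm{E}(y+\log A)=\mathrm{E}(y)^A$, all $y\ge L_0$ then satisfy
\begin{equation}\label{eq:absorb}
\mathrm{E}(y^2)\ge \mathrm{E}(y)^A\qquad\text{and}\qquad \mathrm{E}(\sqrt y)\le \mathrm{E}(y)^{1/A}.
\end{equation}
Define $L_{h+1}=\mathrm{E}(L_h)$, $U_{h+1}=\mathrm{E}(U_h)$,
\[
I_h=[L_h^A,\,U_h^{1/A}],\qquad\text{and}\qquad N=L_0^{AC}.
\]

The first item follows from \eqref{eq:match}, because $I_0=[N^{1/C},N^C]$.

For the second item, let $r$ be a value $s\in I_h$ or the result of copying it. Then $s^{1/C}\le r\le s^C$. Hence, $r\ge R$, $r^{1/C}\ge L_h^2$, and $r^C\le\sqrt{U_h}$. By \eqref{eq:raise} and \eqref{eq:absorb}, raising $r$ yields a value in $[\mathrm{E}(L_h^2),\mathrm{E}(\sqrt{U_h})]\subseteq I_{h+1}$.

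For the third item, $U_0\le L_1$ implies $U_h\le L_{h+1}$ for all $h$. So, if $r\in I_h$, $s\in I_{h'}$, and $h>h'$, then $\gamma(s)\le s^c<s^A\le U_{h'}\le L_h\le r$.\qed

\section{Proof of Lemma~\ref{lem:tokens}}

Let $q_0,\dots,q_i$ be the states of $\pi$, and let $a_j$ and $g_j$ be the weights of its transition from $q_j$ to $q_{j+1}$. After $j$ letters, let $x_j$ and $y_j$ be the $a$-weight and the $g$-weight of the cheap run to $q_j$, and let $\delta_j$ be the excess of the critical run to $q_j$. The selection rule ensures that
\begin{enumerate}
\item $x_{j+1}\le x_j+a_j$, and in case of equality also $y_{j+1}\ge y_j+g_j$, and
\item $\delta_j\ge\lv(y_j)-x_j$ and $\delta_{j+1}\ge\delta_j-a_j$.
\end{enumerate}
Since $x_0=0$ and $\delta_i\le0$, every $j\le i$ satisfies
\[
\lv(y_j)\le x_j+\delta_j\le(a_0+\dots+a_{j-1})+(a_j+\dots+a_{i-1})=n,
\]
that is, $y_j\le\Gamma(n)$.

The non-negative integers $x_j+a_j-x_{j+1}$ sum up to $n-x_i\le n$. So, the first inequality of item~1 is strict for at most $n$ transitions. Removing them cuts $\pi$ into at most $n+1$ segments. Along each segment, $y_j$ grows at least by the $g$-weight of the segment, which is therefore at most $\Gamma(n)$. The removed transitions contribute at most $n$.\qed

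\section{Proof of Lemma~\ref{lem:regular}}

Let $S=|\arena|\cdot2^{|\varphi|+|\psi|+|\chi|}$. The marker game has $2^{\mathrm{poly}(S)}$ positions and moves. Its winning condition is a Boolean combination of the following polynomially many properties of the sequence of moves:
\begin{itemize}
\item a given slot holds a permanent marker at which a given player has a fault,
\item two given slots hold permanent markers, the first one below the second one,
\item there is a descending chain,
\item there is an exposure, and
\item $w\notin W$.
\end{itemize}
Each of them is recognized by a nondeterministic B\"uchi automaton with $\mathrm{poly}(S)$ states, which guesses a point in time and, where needed, a branch, a chain, or a run. We determinize these automata, form their product, and add a latest appearance record over their colors. This gives a parity game with $2^{\mathrm{poly}(S)}$ vertices and $\mathrm{poly}(S)$ colors. It is positionally determined and can be solved in time $2^{\mathrm{poly}(S)}$~\cite{GTW02}.\qed

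\section{Proof of Lemma~\ref{lem:sound}}

Let $\tau$ be the given strategy, and let $\mu$ be the number of pairs consisting of a position and a memory state of $\tau$. Define
\[
b(\ell)=2k\mu\,(\ell+2)^{12k}\qquad\text{and}\qquad\Gamma(\ell)=b(0)+\dots+b(\ell),
\]
with $\Gamma(-1)=0$. Let $\lv$ be as in Section~\ref{sec:tokens}, and abbreviate $\lv(g(\theta))$ by $\lv(\theta)$.

\paragraph{The Strategy.}
Player~0 simulates a play of the marker game that is consistent with $\tau$. He stores the weights of all tokens and a \emph{level} in $\N$ for each marker. Levels increase strictly along the list, and the initial marker has level $0$. He makes the moves of Player~1 as follows.
\begin{itemize}
\item In the update phase, the \emph{wanted} levels are the non-negative numbers among $a(\theta)$, $a(\theta)+1$, $\lv(\theta)-1$, $\lv(\theta)$, and $\lv(\theta)+1$, where $\theta$ ranges over the tokens. There are at most $10k$ of them. He deletes the markers whose level is not wanted and inserts markers for the missing ones.
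\item In the advance phase, he plays the action chosen by $\tau$ in the arena and copies the resulting observation. The new tokens are given by the selection rule. The new $X_t$ contains those children $\theta$ of the old $X_t$ for which $a(\theta)$ is at most the level of $t$.
\end{itemize}
This is a computable strategy with the claimed memory.

\paragraph{Invariants.}
From a parent to a child, $a(\theta)$ and $\lv(\theta)$ grow by $0$ or $1$. Hence, at all times and for each token $\theta$, the non-negative numbers among $a(\theta)$, $\lv(\theta)-1$, and $\lv(\theta)$ are levels of markers in the list. We claim that every marker $t$, say of level $\ell$, always satisfies
\begin{equation}\label{eq:inv}
X_t=\{\theta\mid a(\theta)\le\ell\}\qquad\text{and}\qquad Y_t\subseteq\{\theta\mid\lv(\theta)\le\ell\}.
\end{equation}
We argue by induction over time. Both parts hold initially.

The first part is clearly preserved by an advance. It holds when $t$ is inserted, because every value $a(\theta)\le\ell$ is the level of a marker below $t$.

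For the second part, we first show that $\lv(\theta)<\ell$ for all $\theta\in Y_t$ when $t$ is inserted. Suppose that $\lv(\theta)\ge\ell$. As level $\ell$ was missing, it differs from $\lv(\theta)$ and $\lv(\theta)-1$. So, there is a marker of level $\lv(\theta)-1>\ell$, and the upper neighbor $u$ of $t$ has a level smaller than $\lv(\theta)$. By induction, $\theta\notin Y_u=Y_t$.

Thus, all tokens in $Y_t$ have $g$-weight at most $\Gamma(\ell-1)$ when $t$ first appears, which is also true for the initial marker. It remains to show that no branch inside $Y_t$ has $g$-weight greater than $b(\ell)$. Suppose that one does. At the end of each round in which its $g$-weight grows, we record
\begin{itemize}
\item the position and the memory state of $\tau$,
\item the index of the current token of the branch, and
\item the levels of all markers and the $a$-weights of all tokens, capped at $\ell+1$.
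\end{itemize}
There are at most $b(\ell)$ different records, so two of them coincide. Repeating the rounds between them forever gives a play that is consistent with $\tau$. In this play, $t$ is permanent and Player~0 has a fault at $t$.

The capped numbers can be repeated along with the moves. They give each marker below $t$ a fixed level less than $\ell$, in increasing order along the list. So, there is no chain below $t$. Moreover, let $s$ be $t$ or a marker below $t$. Along a branch inside $X_s$, the capped $a$-weights are at most $\ell$ and grow with every transition of $a$-weight $1$. So, such a branch has finite $a$-weight. Hence, Player~1 has no fault at or below $t$, and she wins the play. This contradicts the choice of $\tau$ and proves~\eqref{eq:inv}.

\paragraph{The Gain.}
Let $w$ be consistent with our strategy. Due to the levels and \eqref{eq:inv}, the simulated play has no fault and no descending chain. As $\tau$ is winning, $w\in W$ and there is no exposure. In particular, all plays with trace $w$ satisfy $\chi$, and those with $a=0$ have $g=0$.

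Let $\pi$ be an accepting run on $w$ with $a(\pi)=n<\infty$. Take any non-empty prefix $\pi'$ of $\pi$ with $a$-weight $n$, and let $\theta$ be the token of the critical run to its last state. Let $t$ be the marker of level $a(\theta)$. Then $\theta\in X_t$, and the rest of $\pi$ is accepting and has $a$-weight $0$. Since there is no exposure, $\theta\in Y_t$, and so $\lv(\theta)\le a(\theta)$. Lemma~\ref{lem:tokens} yields $g(\pi')\le(n+1)\Gamma(n)+n$. As $\pi'$ can be arbitrarily long, the same bound holds for $g(\pi)$, and it is in $O(n^{12k+2})$.\qed

\section{Proof of Lemma~\ref{lem:complete}}

Let $\tau$ be a finite-memory winning strategy for Player~1. Towards a contradiction, let $\sigma$ be a strategy with gain $\gamma$ all of whose plays satisfy $\chi$.

Let $H$ be the finite graph whose nodes are the pairs of a position and a memory state that are reachable under $\tau$. An edge of $H$ is one deletion, one insertion, or one complete advance phase. Every infinite path in $H$ is a suffix of a play that Player~1 wins. By the winning condition, such a play has the following two properties.
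\begin{description}
\item[(F1)] If Player~1 has a fault at $t$, then Player~0 has a fault at a permanent marker strictly below $t$.
\item[(F2)] For every descending chain, Player~0 has a fault at a permanent marker below which no member of the chain is inserted.
\end{description}
For (F2), note that there must be a fault, and that Player~1 has none at the lowest marker with a fault. If one member of the chain were inserted below this marker, then so would be all later ones.

\subsection*{Ranks}

A \emph{view} of a marker $t$ consists of a node of $H$, the slot of $t$, and an \emph{annotation} of every marker $s$ below $t$. An annotation comprises a \emph{rank} $N_s\in\N$ and, for each token in $Y_s$, a \emph{counter} between $0$ and $\gamma(N_s^2)$. Note that only finitely many views have all their ranks below a given bound.

Let $\rk$ be a partial function from views to $\N$. An \emph{exploration} from a view of $t$ follows a path in $H$ that does not delete $t$, and it updates the annotations as follows.
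\begin{itemize}
\item In an advance, the counter of a token is that of its parent plus the $g$-weight of its transition. Edges that would push a counter above its bound may not be taken.
\item A marker that is inserted below $t$ has a view, which is obtained by restricting the annotation. Its rank is the value of $\rk$ on this view, and its counters are $0$. If $\rk$ is undefined on this view, then the exploration ends and \emph{fails}.
\end{itemize}
The counters ensure that Player~0 has no fault at a marker that stays annotated forever.

We define $\rk$ in stages $N=0,1,2,\dots$, starting with the empty function. At stage $N$, we give the value $N$ to every view of a marker $t$ that has no value yet and satisfies the following, with respect to the values of the earlier stages:
\begin{enumerate}
\item no exploration from it fails,
\item all ranks in it and in the explorations from it are less than $N$, and
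\item in these explorations, every branch inside $X_t$ has $a$-weight at most $N$.
\end{enumerate}
By the first condition, later stages do not change the explorations from this view. From now on, $\rk$ denotes the union of all stages. We show in three claims that $\rk$ is total.

\paragraph{Claim 1: The explorations from a view visit only finitely many views.}
Suppose not. Let $\xi$ be a counterexample with as few annotated markers as possible, and let $t$ be its marker. Then arbitrarily large ranks occur in the explorations from $\xi$.

A \emph{cut} consists of a node of $H$, the slot of $t$, a marker $s$ below $t$ called the \emph{pivot}, and annotations of $s$ and of the markers below $s$. An edge of $H$ that deletes neither $s$ nor $t$ leads from a cut to a cut, provided that the annotations can be updated by the rules above without failing. If the edge inserts a marker $s'$ directly above $s$ and $\rk$ is defined on the view of $s'$, then there is a second successor, in which $s'$ is annotated in the same way and becomes the pivot. This graph of cuts is finitely branching.

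We designate finitely many \emph{roots}. These are the restrictions of $\xi$, and the cuts whose pivot is the lowest marker, has the rank that $\rk$ gives to its view, and has all counters $0$. Every marker that is annotated in an exploration from $\xi$ is, with this annotation, the pivot of a cut that is reachable from a root. This follows by induction over the insertions: the marker is annotated in $\xi$, or is inserted at the bottom, or is inserted directly above an older annotated marker. Hence, infinitely many cuts are reachable. By K\"onig's lemma, some infinite path from a root repeats no cut.

The pivot changes infinitely often on this path. Otherwise, let $s$ be the last pivot. From the moment $s$ becomes the pivot, the path induces an exploration from a view of $s$. This view is in the domain of $\rk$, or it is a restriction of $\xi$ with fewer annotated markers. In both cases, only finitely many views of $s$ are visited. As the rank of $s$ is fixed, only finitely many cuts are visited, which is impossible.

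So, the path yields a play in which $t$ is permanent and the pivots form an ascending chain below $t$. Let $u$ be the lowest permanent marker below which all but finitely many pivots are inserted. Player~1 has a fault at $u$. Let $u'$ be a permanent marker below $u$. Then some pivot is inserted above $u'$, and hence so are all later pivots. Thus, $u'$ eventually stays annotated, and Player~0 has no fault at $u'$. This contradicts (F1).

\paragraph{Claim 2: In the explorations from a view of $t$, the branches inside $X_t$ have bounded $a$-weight.}
Otherwise, by Claim~1, some exploration contains a cycle of views along which a branch inside $X_t$ has positive $a$-weight and returns to the same token index. Repeating this cycle gives a play in which Player~1 has a fault at $t$, while all markers below $t$ stay annotated. This contradicts (F1).

\paragraph{Claim 3: The function $\rk$ is total.}
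By Claims~1 and~2, a view from which no exploration fails satisfies the three conditions at every sufficiently late stage. So, if $\rk$ is undefined on a view of a marker $t_0$, then some exploration from it fails. That is, it inserts a marker $t_1$ below $t_0$ on whose view $\rk$ is undefined. We continue from this view, and so on, which gives a play with a descending chain $t_0,t_1,\dots$. A permanent marker below which no $t_i$ is inserted lies below all but finitely many $t_i$, and so it eventually stays annotated. This contradicts (F2).

\subsection*{A Play that Refutes $\sigma$}

We let Player~0 play against $\tau$ as follows. He picks his actions according to $\sigma$. He annotates all markers, giving each marker $t$ the rank $N_t$ that $\rk$ assigns to its view when it first appears, and counters $0$. In every advance, he lets the new $Y_t$ consist of those children $\theta$ of the old $Y_t$ that satisfy $g(\theta)\le\gamma(N_t^2)$.

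The counter of a token $\theta$ is at most $g(\theta)$, so no counter ever exceeds its bound. Therefore, during the lifetime of any marker $t$, the play is an exploration from the first view of $t$. By the definition of $\rk$, ranks increase strictly along the list, and every branch inside $X_t$ has $a$-weight at most $N_t$. It follows that the play has no fault and no descending chain.

Moreover, the following implications hold at all times:
\begin{equation}\label{eq:final}
\theta\in X_t\ \Rightarrow\ a(\theta)\le N_t^2,\qquad\quad
\theta\notin Y_t\ \Rightarrow\ g(\theta)>\gamma(N_t^2).
\end{equation}
The first one is clear for the initial marker, and for markers inserted at the bottom, whose set $X$ is empty. If $t$ inherits its set $X$ from $s$, then $N_s<N_t$, and induction gives $a(\theta)\le N_s^2+N_t\le N_t^2$. The second one holds when $t$ first appears, because $Y_t$ contains all tokens or is inherited from a marker of larger rank. It is preserved by every advance, because $g$-weights do not decrease from a parent to a child.

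Player~1 wins this play. Its word $w$ is consistent with $\sigma$, and so $w\in W$. Hence, there is an exposure, say of a token $\theta\in X_t\setminus Y_t$. The run of $\theta$ extends to an accepting run $\pi$ on $w$ with the same $a$-weight. By \eqref{eq:final},
\[
g(\pi)\ge g(\theta)>\gamma(N_t^2)\ge\gamma(a(\pi)).
\]
This run corresponds to a play of the arena that is consistent with $\sigma$, which contradicts the assumption that $\sigma$ has gain $\gamma$.\qed

\end{document}
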